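\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Price of Single-AP Association in Wireless Powered Mobile Edge Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wireless Powered Mobile Edge Computing (WPMEC) with several access points (APs), a wireless device (WD) is normally served by one AP per slot. We ask what this rule costs in the per-slot problem of Lyapunov scheduling, compared with letting a WD switch APs within the slot at a single transmit power. We determine the worst-case cost exactly at every operating point, for arbitrary batteries, backlogs, peak powers and channel gains. Suppose that the best schedule with switching gains $r$ nats per AP over local computing, normalized by the largest backlog weights. Then single association loses at most $\Lambda(r)=\max_{0\le y\le1}-y\ln(y+(1-y)e^{-r})$ nats per AP, and some networks with many APs approach this loss. The loss never exceeds one quarter of the gain, nor $0.531$ bit/s/Hz per AP. A deterministic polynomial-time algorithm, which also schedules power transfer and local computing, meets the bound to any fixed relative accuracy. In contrast, serving one WD per AP can lose a factor equal to the number of WDs. With equal weights and any fixed common link SNR, we show that losing less than one sixth of our bound against the best single-association schedule is NP-hard. The algorithm also attains the integrality gap of its relaxation on every family of concave utilities.
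\end{abstract}

\section{Introduction}
Small Internet of Things devices have little energy and little computing power. Wireless Powered Mobile Edge Computing (WPMEC) addresses both shortages. Access points (APs) charge the wireless devices (WDs) by wireless power transfer (WPT) and execute part of their tasks \cite{bi,ju}. Online control of such networks commonly uses Lyapunov optimization \cite{neely}, which requires a weighted scheduling problem to be solved in every slot.

He \emph{et al.} \cite{he} formulate this problem for $N$ WDs and $M$ APs. Each WD offloads to at most one AP per slot, and each AP divides its time among its WDs and WPT. Their algorithm gives every receiving AP to one WD for the whole slot, so association becomes an assignment problem.

Scarce energy changes this picture. A WD with a nearly empty battery cannot use a whole slot well, so an AP should combine several such WDs. The WDs then act as indivisible packets of energy that must be distributed among the APs. The indivisibility would disappear if a WD could switch APs during the slot.

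In this paper, we ask \emph{how much is lost by binding each WD to one AP, and whether an efficient scheduler can lose no more than that}. Let $W$ be the sum, over the APs, of the largest backlog weight in range. Suppose that the best schedule with switching, in which each WD keeps one transmit power, gains $rW$ over purely local computing. For sum-rate maximization with unit weights, $r$ is the spectral efficiency per AP in nats. The answer is given by
\begin{equation}
\Lambda(r)=\max_{0\le y\le 1}\; y\left[r-\ln\bigl(1+y(e^r-1)\bigr)\right]. \label{eq:Lambda}
\end{equation}
The contributions are as follows.
\begin{itemize}
\item We prove that single association loses at most $W\Lambda(r)$ in every slot state, and that this is asymptotically tight for every $r>0$ as $M\to\infty$. The function $\Lambda$ has slope $1/4$ at zero and tends to $1/e$. It therefore joins the integrality gap $3/4$ of budgeted allocation to the gap $e^{1/e}$ of Nash social welfare.
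\item We give a deterministic algorithm that meets the bound up to a relative error $\varepsilon$, in time polynomial in $N$, $M$ and $1/\varepsilon$. Schedules with one WD per AP can lose a factor $N$.
\item For unit weights and any fixed common link SNR $e^r-1$, we prove that computing a schedule within $M\Lambda(r)/6$ of the single-association optimum is NP-hard. On these states the loss of our algorithm is thus optimal up to a constant factor, unless $\mathrm{P}=\mathrm{NP}$.
\item We show that the same algorithm attains the integrality gap of its relaxation on every family of concave utilities. We also show that $\Lambda$ is the exact worst-case price for long-run weighted offloading, when queues are saturated and the broadcasting AP does not receive in the same slot.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} states the problem. Section~\ref{sec:alg} contains the algorithm and the main theorems. Section~\ref{sec:ext} gives the extensions, Section~\ref{sec:num} tabulates the bounds, and Section~\ref{sec:conc} concludes.

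\section{Related Work}\label{sec:related}
Time sharing among energy-limited transmitters at one AP was studied in \cite{ju}, and with local computing in \cite{bi}. With several APs, fractional association is a standard benchmark for proportionally fair load balancing \cite{lipal,ye}. There, a user's rate is proportional to its airtime. Under an energy budget, the rate is concave in the airtime instead.

Concave time sharing gives submodular AP valuations, as observed for water-filling in \cite{ttv}. Submodular welfare has a $(1-1/e)$-approximation \cite{vondrak}, and better constants are known with demand queries \cite{fv,sw26}. Lai \emph{et al.} \cite{lai} obtain $2(\sqrt2-1)$ for concave utilities on identical servers. A constant ratio allows a loss that grows linearly in $r$, whereas $\Lambda$ is bounded.

Two classical problems arise as limits of ours. At low SNR with a peak power limit, equal weights and a common link gain, one obtains a case of maximum budgeted allocation. Its assignment relaxation has gap $3/4$ \cite{cg,srin}. At high SNR with equal weights and no peak limit or energy price, one obtains additive Nash social welfare. There, the spending-restricted relaxation has gap at least $e^{1/e}$ \cite{cole}. This factor is achievable \cite{bkv}, even with weights on the agents, which correspond to APs \cite{fl,fhl}. Stronger relaxations give slightly better ratios against the integral optimum for these two problems \cite{kal,vis}. We do not improve those ratios.

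The closest work is that of Kell and Sun \cite{ks}. They match the integrality gap of an assignment relaxation when each agent's value is a concave function of an additive quantity. Their additive gap for $\ln(1+x)$ is unbounded as the items grow. Their valuations also do not model backlog weights that differ between WDs, or a WD's choice between computing and transmitting. Our Theorem~\ref{thm:universal} is a counterpart of their result with a separate concave utility on every link. Like them, we reduce the gap to a two-point comparison and realize it by replicating an instance.

We use the sparsity of linear programming vertices from \cite{lst}. Our hardness proof adapts the reduction of \cite{cg}, which was carried over to Nash social welfare in \cite{ghm}. Stronger hardness for the two classical problems is known under the Unique Games Conjecture \cite{visugc}. To our knowledge, neither the curve \eqref{eq:Lambda} nor a bounded additive guarantee for the full per-slot problem has appeared before.

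\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
We use the model of \cite{he}, fix one slot, and normalize its length to one. WD $i\in\{1,\dots,N\}$ has backlog $Q_i$, stored energy $B_i$, and battery deficit $B_i^-=B_i^{\max}-B_i$. It chooses a CPU frequency $f_i$, which processes $f_i/\phi_i$ bits and consumes energy $\kappa_if_i^3$. It also chooses a transmit power $P_i$, an airtime $\tau_i$, and association indicators $a_{ij}$.

Let $h_{ij}\ge0$ be the uplink gain divided by the noise power. WD $i$ is \emph{in range} of AP $j$ if $h_{ij}>0$. It offloads
\[
\frac{\Omega}{\nu_i}\,\tau_i\sum_j a_{ij}\log_2(1+h_{ij}P_i)
\]
bits, where $\Omega$ is the bandwidth and $\nu_i$ is an overhead factor. Each offloaded bit costs the APs energy $\eta\phi_i$.

The APs use orthogonal bands. If $a_j^T=1$, AP $j$ broadcasts at power $P_j^T$ for time $\tau_j^T$ and cannot receive during that time. WD $i$ then harvests $\mu_ih^D_{ij}P_j^T\tau_j^T$, which it can use from the next slot on.

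\subsection{Problem Formulation}
For a Lyapunov parameter $V>0$, put
\[
w_i=\frac{(Q_i-V\eta\phi_i)^+\,\Omega}{\nu_i\ln2},\qquad
c_j=\sum_iB_i^-\mu_ih_{ij}^D-V .
\]
A WD with $Q_i\le V\eta\phi_i$ gains nothing by offloading and stays silent. Up to a sign and a constant, the per-slot problem \cite[Eq.~(14)]{he} is
\begin{align}
\max\ & \sum_jc_ja_j^TP_j^T\tau_j^T+\sum_{i,j}w_ia_{ij}\tau_i\ln(1+h_{ij}P_i)\notag\\
&+\sum_i\Bigl[\frac{Q_if_i}{\phi_i}-B_i^-(\kappa_if_i^3+P_i\tau_i)\Bigr]\label{eq:slot}\\
\text{s.t.}\ &\textstyle\sum_ja_j^T\le1,\qquad\sum_ja_{ij}\le1\quad\forall i,\notag\\
&\textstyle a_j^T\tau_j^T+\sum_ia_{ij}\tau_i\le1\quad\forall j,\notag\\
&\kappa_if_i^3+P_i\tau_i\le B_i\quad\forall i.\notag
\end{align}
The indicators are binary and the times lie in $[0,1]$. The variables $f_i,P_i,P_j^T$ are nonnegative and at most $f_i^{\max},P_i^{\max},P_j^{T,\max}$, respectively. A \emph{state} is any choice of the data of \eqref{eq:slot}.

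The \emph{gain} of a schedule is its objective value minus that of the best schedule that uses only local computing. Let $G^*$ be the largest gain. Let $G^f$ be the largest gain when the indicators range over $[0,1]$. In such a \emph{fractional} schedule, WD $i$ spends time $a_{ij}\tau_i$ on AP $j$, and AP $j$ broadcasts for time $a_j^T\tau_j^T$. These times form a matrix whose row and column sums are at most one, so they can be arranged within the slot without conflicts \cite{gs}. Thus $G^f-G^*$ is the price of single association.

Throughout, $W_j\ge0$ is any upper bound on the weights $w_i$ of the WDs in range of AP $j$, and $W=\sum_jW_j$.

\subsection{Reformulation by Link Utilities}
A \emph{utility} is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$. For $E\in[0,B_i]$, let $L_i(E)$ be the maximum of $Q_if/\phi_i-B_i^-(\kappa_if^3+E)$ over $f\in[0,f_i^{\max}]$ with $\kappa_if^3+E\le B_i$. The cost of spending energy $E$ on offloading is $C_i(E)=L_i(0)-L_i(E)$. Define $g_{ij}(0)=0$ and, for $\tau>0$,
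\begin{equation}
g_{ij}(\tau)=\max_E\Bigl\{w_i\tau\ln\Bigl(1+\frac{h_{ij}E}{\tau}\Bigr)-C_i(E)\Bigr\},\label{eq:g}
\end{equation}
where $0\le E\le\min\{B_i,P_i^{\max}\tau\}$.

We treat WPT as an extra \emph{user} $0$, with $g_{0j}(\tau)=c_j^+P_j^{T,\max}\tau$. The rule that only one AP broadcasts then says that user $0$ joins at most one AP. For a set $S$ of users, let
\[
v_j(S)=\max\Bigl\{\sum_{i\in S}g_{ij}(\tau_i):\ \tau_i\ge0,\ \sum_{i\in S}\tau_i\le1\Bigr\}.
\]
Our benchmark is the relaxation
\begin{align}
R=\max\ &\sum_{i,j}x_{ij}\,g_{ij}(s_{ij})\label{eq:R}\\
\text{s.t.}\ &\textstyle\sum_jx_{ij}\le1\ \ \forall i,\qquad\sum_ix_{ij}s_{ij}\le1\ \ \forall j,\notag
\end{align}
with $x_{ij},s_{ij}\in[0,1]$. We call $s_{ij}$ the \emph{share} of user $i$ at AP $j$.

\begin{lemma}\label{lem:reform}
Each $g_{ij}$ is a utility. Moreover, $G^*\le G^f\le R$, and
\begin{equation}
G^*=\max\Bigl\{\sum_jv_j(S_j):\ S_1,\dots,S_M\text{ disjoint}\Bigr\}.\label{eq:P}
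\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $L_i$ is nonincreasing. It is concave because it is a partial maximum of a concave function over a convex set. Hence $C_i$ is nonnegative and convex. The objective in \eqref{eq:g} is therefore jointly concave in $(\tau,E)$, so $g_{ij}$ is concave. For fixed $E$, increasing $\tau$ preserves feasibility and does not decrease the objective. Finally, $0\le g_{ij}(\tau)\le w_i\tau\ln(1+h_{ij}P_i^{\max})$, which gives continuity at zero.

Once the associations and times are fixed, \eqref{eq:slot} separates over users. User $i$ with time $\tau$ at AP $j$ contributes the gain $g_{ij}(\tau)$. This proves \eqref{eq:P}.

In a fractional schedule, the gain of WD $i$ is at most
\[
\sum_ja_{ij}w_i\tau_i\ln(1+h_{ij}P_i)-C_i(P_i\tau_i)\le\sum_ja_{ij}g_{ij}(\tau_i),
\]
because $C_i\ge0$ and $\sum_ja_{ij}\le1$. Taking $(x_{ij},s_{ij})=(a_{ij},\tau_i)$ and $(x_{0j},s_{0j})=(a_j^T,\tau_j^T)$ gives $G^f\le R$.
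\end{IEEEproof}

\subsection{Limits of One WD per AP}
If $B_i\ge P_i^{\max}+\kappa_i(f_i^{\max})^3$ for all $i$, then every $g_{ij}$ is linear. In that case \eqref{eq:P} is an assignment problem with one extra row for WPT, and the Hungarian algorithm solves it exactly. Other states can behave very differently.

Call a state \emph{uniform with SNR $h$} if $w_i=P_i^{\max}=1$, $f_i^{\max}=B_i^-=0$, and $h_{ij}\in\{0,h\}$ for all $i,j$. The batteries $B_i$ are arbitrary. In such a state $C_i=0$ and $g_{0j}=0$, and we take $W=M$. For a set $S$ of WDs in range of AP $j$, with $B(S)=\sum_{i\in S}B_i$,
\begin{equation}
v_j(S)=\ln\bigl(1+h\min\{1,B(S)\}\bigr).\label{eq:uniform}
\end{equation}
Indeed, the total transmitted energy is at most $\min\{1,B(S)\}$, so Jensen's inequality gives the upper bound. Airtimes $B_i/B(S)$ at the common power $\min\{1,B(S)\}$ attain it. Also $g_{ij}(s)\le s\ln(1+h)$, so $R\le M\ln(1+h)$.

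\begin{proposition}\label{prop:match}
Consider the uniform state with one AP and $N$ WDs in range, each with battery $1/N$. Then $G^*=\ln(1+h)$, while serving one WD gains at most $\ln(1+h/N)$. The ratio of the two gains tends to $N$ as $h\to0$. Their difference tends to $\ln N$ as $h\to\infty$.
\end{proposition}
\begin{IEEEproof}
Apply \eqref{eq:uniform}.
\end{IEEEproof}

Raising the backlogs multiplies both gains by an arbitrary common factor. Hence the backlog-independent optimality gap in \cite[Lemma~2]{he} does not hold in all states. The derivation there replaces $P_i\tau_i\le B_i$ by $P_i\le B_i$, which excludes short transmissions at higher power.

\section{An Algorithm That Attains the Price of Single Association}\label{sec:alg}
The algorithm solves \eqref{eq:R} approximately and rounds the solution so that each AP is a mixture of simple two-outcome lotteries. In one outcome the AP is overloaded and must cut airtime. In the other it has spare time, over which the WDs can spread their energy. We first quantify these two effects.

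\subsection{The Price Function}
\begin{lemma}\label{lem:Lambda}
Write $r>0$ as $r=u-\ln(1-u)$ with $u\in(0,1)$. The maximum in \eqref{eq:Lambda} is attained at $y^*=u/(e^u+u-1)$, and
\[
\Lambda(r)=\frac{u^2}{e^u+u-1}.
\]
The function $\Lambda$ is increasing and concave, with $\Lambda(0)=0$, $\Lambda'(0)=1/4$, and $\lim_{r\to\infty}\Lambda(r)=1/e$.
\end{lemma}
\begin{IEEEproof}
Put $\xi=e^{-r}$ and $z=y+(1-y)\xi$. The objective in \eqref{eq:Lambda} equals
\[
-y\ln z=-\frac{(z-\xi)\ln z}{1-\xi}.
\]
It is strictly concave in $z\in[\xi,1]$ and vanishes at both ends. Its maximizer satisfies $\xi=z(1+\ln z)$. Setting $u=-\ln z$ gives the stated formulas. By the envelope theorem,
\[
\Lambda'(r)=y^*(1-y^*)\,\xi/z=y^*(1-y^*)(1-u).
\]
As $r$ increases from $0$ to $\infty$, $u$ increases from $0$ to $1$. Meanwhile $y^*=[1+(e^u-1)/u]^{-1}$ decreases from $1/2$ to $1/e$. Thus $\Lambda'$ is positive and decreases from $1/4$, and $\Lambda=uy^*\to1/e$.
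\end{IEEEproof}

Define
\[
\Psi(z)=z-W\Lambda(z/W),
\]
where the last term is zero if $W=0$. By Lemma~\ref{lem:Lambda}, $\Psi$ is increasing and convex, and $\Psi(z)\ge\max\{3z/4,\ z-W/e\}$.

For $w>0$, $\rho\ge0$ and $y\in(0,1]$, let
\[
\ell_w(\rho,y)=w\ln\bigl(1-y+ye^{\rho/w}\bigr).
\]
This is the weighted rate of a link of weight $w$ and weighted rate $\rho$ after its power is multiplied by $y$. The derivative of $\ell_w$ in $\rho$ is nondecreasing and lies in $[y,1]$. Therefore
\begin{equation}
\begin{gathered}
\ell_w\text{ is convex in }\rho,\qquad \ell_w(\rho,y)\le\rho,\\
\ell_w(\rho,y)-y\rho\text{ is nondecreasing in }\rho.
\end{gathered}\label{eq:ell}
\end{equation}
Since $\ell_w(\rho,y)=w\ell_1(\rho/w,y)$ and $\ell_1(0,y)=0$, convexity also shows that $\ell_w$ is nonincreasing in $w$.

\begin{lemma}\label{lem:stretch}
Let $w>0$ and $w\ge W_j$. Every utility $g=g_{ij}$ at AP $j$ satisfies, for $0<s\le y\le1$,
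\begin{equation}
g(s/y)\ge\frac{s}{y}\,\ell_w\Bigl(\frac{g(s)}{s},\,y\Bigr).\label{eq:stretch}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Linear utilities satisfy \eqref{eq:stretch} because $\ell_w(\rho,y)\le\rho$. This covers user $0$ and all WDs with $w_ih_{ij}=0$.

Otherwise $0<w_i\le w$. Let $E$ attain $g(s)$ in \eqref{eq:g}. Put $\rho'=w_i\ln(1+h_{ij}E/s)$ and $\rho=g(s)/s=\rho'-C_i(E)/s$, so that $0\le\rho\le\rho'$. The same energy is feasible with airtime $s/y$. Hence, by \eqref{eq:ell},
\[
\frac{g(s/y)}{s/y}\ge\ell_{w_i}(\rho',y)-y(\rho'-\rho)\ge\ell_{w_i}(\rho,y)\ge\ell_w(\rho,y).
\]
\end{IEEEproof}

\subsection{Algorithm Design}
The algorithm takes $\varepsilon\in(0,1)$ and works for arbitrary utilities. We count an evaluation of $g_{ij}$ or $v_j$, which is a concave maximization, as one step. Evaluating them only to within $\delta$ changes the guarantees by $O((N+M)\delta)$.

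\textbf{Step 1: A Sparse Fractional Solution.}
Let $K=\lceil(N+1)/\varepsilon\rceil$. Compute an optimal vertex of the following linear program in the variables $z_{ijk}\ge0$, $1\le k\le K$:
\begin{align}
\max\ &\sum_{i,j,k}g_{ij}(k/K)\,z_{ijk}\label{eq:LP}\\
\text{s.t.}\ &\sum_{j,k}z_{ijk}\le1\ \ \forall i,\qquad\sum_{i,k}\frac kKz_{ijk}\le1\ \ \forall j.\notag
\end{align}
Put $x_{ij}=\sum_kz_{ijk}$. Where $x_{ij}>0$, put $s_{ij}=\sum_k(k/K)z_{ijk}/x_{ij}$ and join user $i$ to AP $j$ in the \emph{support graph}.

Each connected component of this graph has at most one cycle. To see this, note that the constraint columns of the positive variables at a vertex are linearly independent. The columns belonging to one component are supported on the rows of its nodes. So the component has no more edges than nodes.

\textbf{Step 2: Decomposition at Each AP.}
Fix AP $j$ with neighbor set $I_j$, and drop the index $j$ from $x_{ij}$, $s_{ij}$, $g_{ij}$ and $v_j$. Add a null user with zero share and zero utility. Write $S+p$ for $S\cup\{p\}$, which is $S$ if $p$ is null.

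A \emph{split} consists of a set $S\subseteq I_j$, users $p,q\notin S$ that may be null, and a probability $\theta$, such that
\begin{equation}
\sum_{i\in S}s_i+\theta s_p+(1-\theta)s_q\le1.\label{eq:split}
\end{equation}
It selects the bundle $S+p$ with probability $\theta$, and $S+q$ otherwise. Its fractional value $F$ and its true value $Y$ are
\begin{align*}
F&=\sum_{i\in S}g_i(s_i)+\theta g_p(s_p)+(1-\theta)g_q(s_q),\\
Y&=\theta v(S+p)+(1-\theta)v(S+q).
\end{align*}

Let $\mathcal P_j$ be the cube $[0,1]^{I_j}$, with coordinates $\zeta_i$. If $j$ lies on a cycle, with cycle neighbors $i'$ and $i''$, we add one constraint. It is $\zeta_{i'}+\zeta_{i''}\le1$ if $x_{i'}+x_{i''}\le1$, and $\zeta_{i'}+\zeta_{i''}\ge1$ otherwise. The polytope $\mathcal P_j$ contains $(x_i)$ and is a product of segments and at most one triangle. Its vertices are indicator vectors of sets. Each of its edges either adds one user or exchanges $i'$ and $i''$.

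Intersect $\mathcal P_j$ with the hyperplane $\sum_is_i\zeta_i=\sum_is_ix_i$. Every vertex of the intersection is a vertex of $\mathcal P_j$ or lies on an edge of it. It therefore has the form $\theta\mathbf 1_{S+p}+(1-\theta)\mathbf 1_{S+q}$ and satisfies \eqref{eq:split}.

Write $(x_i)$ as a convex combination of at most $|I_j|+1$ such vertices, which takes polynomial time \cite{gls}. This defines a random split at AP $j$, and hence a distribution $D_j$ on at most $2|I_j|+2$ bundles. Under $D_j$, user $i$ belongs to the bundle with probability $x_{ij}$. An isolated AP gets the empty bundle.

\textbf{Step 3: Association.}
Choose one bundle $S_j$ from the support of each $D_j$ so that the bundles are disjoint and $\sum_jv_j(S_j)$ is largest.

This is a dynamic program on the support graph. Give each edge a binary variable. A user allows the patterns with at most one chosen edge, and an AP allows its listed bundles. On a rooted tree, each node computes the best value of its subtree for both values of its parent edge. In a component with a cycle, try both values of one cycle edge and delete that edge.

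\textbf{Step 4: Times, Powers and Frequencies.}
Use the maximizers in the definitions of $v_j(S_j)$, $g_{ij}$ and $L_i$. The AP that holds user $0$, if any, broadcasts for the time allotted to that user. Unassociated WDs compute locally. Let $G=\sum_jv_j(S_j)$ be the resulting gain.

\subsection{Performance Analysis}
Let $F_j$ and $Y_j$ denote the two values of the random split at AP $j$.

\begin{lemma}\label{lem:round}
For arbitrary utilities, Step~3 has a feasible choice, and
\[
G\ge\sum_j\mathbb E\,Y_j,\qquad\sum_j\mathbb E\,F_j\ge(1-\varepsilon)R.
\]
\end{lemma}
\begin{IEEEproof}
Take an optimal solution $(x^*,s^*)$ of \eqref{eq:R}. For each pair with $s^*_{ij}>0$, place the mass $x^*_{ij}$ at the index $k=\lceil(1-\varepsilon)Ks^*_{ij}\rceil$. The load of each AP is at most $1-\varepsilon+(N+1)/K\le1$. Also $g_{ij}(k/K)\ge(1-\varepsilon)g_{ij}(s^*_{ij})$. So \eqref{eq:LP} has value at least $(1-\varepsilon)R$. By concavity, $\sum_j\mathbb EF_j=\sum_{i,j}x_{ij}g_{ij}(s_{ij})$ is at least this value.

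It remains to construct random disjoint bundles with $S_j\sim D_j$. Give each node a \emph{local law} for the indicators $X_e$ of its edges. At AP $j$ this law is $D_j$. User $i$ selects at most one edge, choosing $ij$ with probability $x_{ij}$. Both endpoints of an edge $e$ assign $X_e$ the mean $x_e$.

Consider two cycle edges $e,e'$ that meet at a node. Under its local law,
\begin{equation}
\Pr(X_e=X_{e'}=1)=(x_e+x_{e'}-1)^+.\label{eq:counter}
\end{equation}
At a user, both sides are zero. At an AP, the constraint added to $\mathcal P_j$ excludes the outcome $(1,1)$ if $x_e+x_{e'}\le1$, and excludes $(0,0)$ otherwise. This gives \eqref{eq:counter}. The two means and \eqref{eq:counter} determine the joint law of the pair.

The cycle has even length because the graph is bipartite. Draw $U$ uniformly from $[0,1]$. Around the cycle, alternate between $X_e=\mathbf 1\{U<x_e\}$ and $X_e=\mathbf 1\{U>1-x_e\}$. Every consecutive pair then satisfies \eqref{eq:counter}.

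Each cycle node now draws its remaining edges from its local law, conditioned on its two cycle edges. We continue outward along the attached trees. Each new node has exactly one edge already drawn, with the correct mean, and draws the others conditionally on it. In a component without a cycle, we start at any node.

Every node obtains its local law. Hence the bundles are disjoint and have expected total value $\sum_j\mathbb EY_j$. Step~3 does at least as well.
\end{IEEEproof}

The next lemma is the central estimate. It charges the overload of one outcome against the spare time of the other.

\begin{lemma}\label{lem:split}
Let $w>0$. If all utilities in a split satisfy \eqref{eq:stretch}, then $F-Y\le w\Lambda(F/w)$.
\end{lemma}
\begin{IEEEproof}
Scale the utilities so that $w=1$, and write $\ell=\ell_1$. By symmetry, assume $s_p\ge s_q$. Put
\[
m=\sum_{i\in S}s_i,\qquad A=\sum_{i\in S}g_i(s_i),\qquad d=m+s_p-1.
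\]
If $d\le0$ or $\theta=0$, every bundle of positive probability fits in the slot, and $Y\ge F$. Otherwise \eqref{eq:split} and $s_p\le1$ give $0<\theta<1$ and $0<d\le\min\{m,s_p\}$. Let
\[
\rho=\min\{A/m,\ g_p(s_p)/s_p\}.
\]

\emph{The overloaded bundle.} Remove airtime $d$ from $p$, or remove it proportionally from $S$, according to which term attains $\rho$. By concavity,
\begin{equation}
v(S+p)\ge A+g_p(s_p)-d\rho.\label{eq:over}
\end{equation}

\emph{The underloaded bundle.} Put $m'=m+\theta d/(1-\theta)$ and $y=m/m'$. Condition \eqref{eq:split} is equivalent to $m'\le1-s_q$. We may therefore keep the share of $q$ and enlarge each share in $S$ to $s_i/y$. By \eqref{eq:stretch} and Jensen's inequality with weights $s_i/m$, the users in $S$ then obtain at least $m'\ell(A/m,y)$. Since $A=m'y\,(A/m)$, the monotonicity in \eqref{eq:ell} gives
\begin{equation}
v(S+q)\ge A+g_q(s_q)+m'\bigl[\ell(\rho,y)-y\rho\bigr].\label{eq:under}
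\end{equation}

\emph{Combining the two.} We have $\theta d=(1-\theta)m'(1-y)$. Thus \eqref{eq:over} and \eqref{eq:under} yield
\[
F-Y\le(1-\theta)m'\bigl[\rho-\ell(\rho,y)\bigr].
\]
Because $d\le m$, we have $(1-\theta)m'=(1-\theta)m+\theta d\le m=m'y$. The bracket is nonnegative, so
\[
F-Y\le m'y\bigl[\rho-\ell(\rho,y)\bigr]\le m'\Lambda(\rho)\le\Lambda(m'\rho).
\]
The last step uses $m'\le1$, the concavity of $\Lambda$, and $\Lambda(0)=0$.

Finally, $m+\theta s_p\le1$ is equivalent to $d\le(1-\theta)s_p$. This gives $m'\le m+\theta s_p$, and hence
\[
m'\rho\le A+\theta g_p(s_p)\le F.
\]
Since $\Lambda$ is increasing, the claim follows.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
In every state, the algorithm runs in time polynomial in $N$, $M$ and $1/\varepsilon$, and returns a feasible schedule for \eqref{eq:slot} with
\[
G\ge\Psi\bigl((1-\varepsilon)R\bigr)\ge\Psi\bigl((1-\varepsilon)G^f\bigr).
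\]
Consequently,
\begin{equation}
G^f-G^*\le W\Lambda\Bigl(\frac{G^f}{W}\Bigr)\le\min\Bigl\{\frac{G^f}{4},\ \frac We\Bigr\}.\label{eq:price}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Feasibility and the running time follow from Steps~1--4 and Lemma~\ref{lem:round}. If $W_j>0$, Lemmas~\ref{lem:stretch} and~\ref{lem:split} give $F_j-Y_j\le W_j\Lambda(F_j/W_j)$. If $W_j=0$, they apply for every $w>0$, and letting $w\to0$ gives $F_j\le Y_j$.

Put $Z=\sum_j\mathbb EF_j$. Since $\Lambda$ is concave and increasing,
\[
Z-\sum_j\mathbb EY_j\le\sum_{j:W_j>0}W_j\Lambda\Bigl(\frac{\mathbb EF_j}{W_j}\Bigr)\le W\Lambda\Bigl(\frac ZW\Bigr).
\]
Lemma~\ref{lem:round} now gives $G\ge\Psi(Z)\ge\Psi((1-\varepsilon)R)$. Use $R\ge G^f$ for the second inequality. Since $G^*\ge G$, letting $\varepsilon\to0$ proves \eqref{eq:price}.
\end{IEEEproof}

\begin{theorem}\label{thm:tight}
For every $r>0$, there are uniform states with SNR $e^r-1$ and $W=M\to\infty$ such that
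\[
G^f/M\to r,\qquad G^*/M\to r-\Lambda(r).
\]
\end{theorem}
\begin{IEEEproof}
Let $h=e^r-1$, and let $y$ attain the maximum in \eqref{eq:Lambda}. Give each AP a private WD with battery $y$, in range of that AP only. Add $k=\lfloor(1-y)M\rfloor$ shared WDs with battery $1$, each in range of all APs.

In a fractional schedule, let all WDs transmit at power $1$. Each private WD uses time $y$, and each shared WD spends time $1/M$ on every AP. This gains $(yM+k)r\ge(M-1)r$. Since $G^f\le R\le Mr$, the first limit follows.

By \eqref{eq:uniform}, an AP has value $r$ if it holds a shared WD, and at most $\ln(1+hy)$ otherwise. Hence
\[
G^*=Mr-(M-k)\bigl[r-\ln(1+hy)\bigr].
\]
Since $(M-k)/M\to y$, the second limit follows.
\end{IEEEproof}

\subsection{Computational Hardness}
Theorem~\ref{thm:tight} shows that no algorithm has a better guarantee as a function of $G^f/W$. Against $G^*$, a loss of the same order is unavoidable in polynomial time. Define
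\[
H(r)=-\frac12\ln\frac{7+e^{-r}}{8}.
\]

\begin{theorem}\label{thm:hard}
Fix a rational $h>0$, and let $r=\ln(1+h)$. For every $\gamma<H(r)$, it is NP-hard to find a schedule of gain at least $G^*-\gamma M$ in uniform states with SNR $h$. In these states our algorithm loses at most $(\Lambda(r)+\varepsilon r)M$, and
\[
\Lambda(r)\le\frac{16}{e}H(r)<6H(r).
\]
\end{theorem}
\begin{IEEEproof}
We use H{\aa}stad's theorem \cite{hastad} on linear systems modulo $2$ with three distinct variables per equation. For every $\delta>0$, it is NP-hard to distinguish systems in which a fraction $1-\delta$ of the equations can be satisfied from systems in which at most $1/2+\delta$ can.

We first make the system regular. Replace a variable that occurs in $k$ equations by $k$ copies. Replace an equation whose variables have $k_1,k_2,k_3$ copies by all $k_1k_2k_3$ equations on those copies, each of weight $1/(k_1k_2k_3)$. The optimal satisfied fraction is unchanged, as one sees by picking a random copy of each variable. The equations containing any one new variable have total weight $1$. With $n$ new variables, the total weight is $n/3$.

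For each variable $z$, create APs $(z,0)$ and $(z,1)$, so that $M=2n$. Add a \emph{switch} WD with battery $1$ in range of both. For each equation of weight $\omega$ and each of its four satisfying assignments $\sigma$, create three \emph{small} WDs with battery $\omega/4$. They are in range of the three APs $(z,\sigma(z))$, where $z$ runs over the variables of the equation. The small WDs have total battery $n$.

Suppose that an assignment $\chi$ satisfies a fraction $1-\delta$ of the weight. Send the switch of $z$ to $(z,1-\chi(z))$. Consider a satisfied equation. Send the three WDs of the assignment that agrees with $\chi$ to their three APs, one to each. Each other satisfying assignment agrees with $\chi$ in exactly one variable $z$, a different one for each, and we send its WDs to $(z,\chi(z))$. Each of the three APs thus receives battery $\omega$. The APs $(z,\chi(z))$ end with batteries at most $1$, of average at least $1-\delta$. Since $\ln(1+hb)\ge br$ for $b\in[0,1]$,
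\begin{equation}
G^*\ge(2-\delta)nr.\label{eq:yes}
\end{equation}

Suppose instead that no assignment satisfies more than $1/2+\delta$ of the weight. In an optimal association we may assume that every switch joins one of its two APs. That AP has value $r$. Define $\chi$ so that the other AP is $(z,\chi(z))$. If $\chi$ violates an equation, then its complement satisfies it. The three WDs of the complement have no AP $(z,\chi(z))$ in range. These APs therefore receive total battery at most
\[
n-\frac34\Bigl(\frac12-\delta\Bigr)\frac n3=\Bigl(\frac78+\frac\delta4\Bigr)n.
\]
By \eqref{eq:uniform} and Jensen's inequality,
\begin{equation}
G^*\le nr+n\ln\bigl(1+h(7/8+\delta/4)\bigr).\label{eq:no}
\end{equation}
As $\delta\to0$, the difference between the bounds \eqref{eq:yes} and \eqref{eq:no}, divided by $M$, tends to $\frac12[r-\ln(1+7h/8)]=H(r)$. This proves the hardness.

The bound on our algorithm follows from Theorem~\ref{thm:main} and $G^*\le R\le Mr$. For the comparison, put $\xi=e^{-r}$. The function $-y\ln(y+(1-y)\xi)$ is convex in $\xi$, vanishes at $\xi=1$, and is at most $1/e$ at $\xi=0$. Hence $\Lambda(r)\le(1-\xi)/e$. On the other hand, $H(r)=-\frac12\ln(1-(1-\xi)/8)\ge(1-\xi)/16$.
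\end{IEEEproof}

\section{Extensions to Other Rate Models and to Long Horizons}\label{sec:ext}
\subsection{Arbitrary Concave Utilities}
The algorithm never uses the Shannon formula. We now show that it matches the relaxation for any other concave rate model as well. For arbitrary utilities, define $R$ and $G^*$ by \eqref{eq:R} and \eqref{eq:P}.

\begin{theorem}\label{thm:universal}
Let $\mathcal G$ be a family of utilities that contains the zero function. Let $\Gamma$ be continuous, convex and nondecreasing on $[0,\infty)$. Suppose that $G^*/M\ge\Gamma(R/M)$ for all instances, of all sizes, with utilities in $\mathcal G$. Then on every such instance the algorithm, which knows neither $\mathcal G$ nor $\Gamma$, achieves
\[
G/M\ge\Gamma\bigl((1-\varepsilon)R/M\bigr).
\]
\end{theorem}
\begin{IEEEproof}
We first check that the value $v$ of an AP is submodular. Let $g_i^*(\lambda)=\max_{\tau\in[0,1]}\{g_i(\tau)-\lambda\tau\}$, which is nonincreasing in $\lambda$. By Lagrange duality,
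\[
v(S)=\min_{\lambda\ge0}\Bigl\{\lambda+\sum_{i\in S}g_i^*(\lambda)\Bigr\}.
\]
Let $\lambda_S\ge\lambda_T$ be minimizers for sets $S$ and $T$. Using $\lambda_S$ for $S\cup T$ and $\lambda_T$ for $S\cap T$ gives $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$.

Now take any split $(S,p,q,\theta)$, and build an instance with $n$ copies of its AP. Each AP has a private copy of $S$, whose users have zero utility elsewhere. Add $\lfloor\theta n\rfloor$ copies of $p$ and $\lfloor(1-\theta)n\rfloor$ copies of $q$, all usable at every AP. The utilities of this instance lie in $\mathcal G$. Let $R_n$ and $G_n^*$ be its two optimal values.

Set $x=1$ on private links and $x=1/n$ on shared links, with the shares of the split. This is feasible by \eqref{eq:split}, so $\liminf R_n/n\ge F$. By submodularity, each shared user adds at most its marginal value over $S$. Hence
\begin{align*}
G_n^*/n\le{}&v(S)+\theta\,[v(S+p)-v(S)]\\
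&+(1-\theta)[v(S+q)-v(S)]=Y.
\end{align*}
The hypothesis gives $Y\ge\Gamma(F)$ in the limit. Apply this to every split, and use Lemma~\ref{lem:round} and Jensen's inequality.
\end{IEEEproof}

For example, $\Gamma(z)=\alpha z$ covers every multiplicative integrality gap, and $\Gamma(z)=z-\beta$ covers every additive gap per AP.

\subsection{Long-Run Offloading}
Over many slots a WD can alternate between APs, which might seem to remove the price. With finite batteries it does not. Assume saturated data queues and fixed weights $w_i\ge0$. Let $W_j$ bound the weights of all WDs that are ever in range of AP $j$. Let $\bar X_T$ be the average of $\sum_{i,j}w_ia_{ij}\tau_i\ln(1+h_{ij}P_i)$ over $T$ slots. In each slot, a battery loses the energy consumed, gains the energy harvested, and is then capped at $B_i^{\max}$.

\begin{corollary}\label{cor:long}
Let $\pi$ be an online policy with fractional association of WDs. Assume that in each slot at most one AP broadcasts, and that this AP receives nothing in that slot. Then some online single-association policy, with the same WPT and CPU decisions, achieves
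\[
\bar X'_T\ge\Psi(\bar X_T)
\]
for all $T$ and on every channel realization. For each $r>0$, this is asymptotically tight at $\bar X_T/W\to r$.
\end{corollary}
\begin{IEEEproof}
The new policy simulates $\pi$. In each slot, let $E_i$ be the offloading energy of WD $i$ under $\pi$. Consider the state formed by the non-broadcasting APs, with batteries $E_i$, weights $w_i$, and $f_i^{\max}=B_i^-=0$. The offloading decisions of $\pi$ form a fractional schedule in this state, of some gain $X$. By \eqref{eq:price}, a single-association schedule gains at least $\Psi(X)$, and the new policy uses it.

No WD consumes more energy than under $\pi$. By induction its battery is never lower, so energy causality holds. Averaging and using the convexity of $\Psi$ proves the bound.

For tightness, repeat the state of Theorem~\ref{thm:tight} in every slot, with battery capacities equal to the batteries there. Add one AP with no WD in uplink range, whose broadcast refills all batteries in each slot. It does not contribute to $W$. The fractional schedule can then be repeated forever, while no single-association slot gains more than $G^*$.
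\end{IEEEproof}

\subsection{A Separate Power for Each Link}
Suppose that a switching WD may also change its power, using $P_{ij}$ for time $\tau_{ij}$ on each AP in range. Replace these powers by their time average $\bar P_i$, which preserves the energy. Since $\ln^+x\le x/e$, the weighted rate of a transmitting WD $i$ falls by at most
\[
w_i\sum_j\tau_{ij}\ln^+\frac{P_{ij}}{\bar P_i}\le\frac{w_i}{e}\sum_j\tau_{ij}.
\]
The sum of these bounds over all WDs is at most $W/e$. By \eqref{eq:price}, single association therefore loses at most $2W/e$ against this stronger benchmark. We have not determined the exact price in this case.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the closed forms above at $r=\ln(1+h)$; no simulation is involved. The guaranteed fraction of the fractional optimum rises from $79\%$ at $0$~dB to about $95\%$ at $30$~dB. The last row shows the loss from serving one WD in the state of Proposition~\ref{prop:match} with $N=30$. It is several times larger than the worst-case loss of the proposed algorithm.

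\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Guarantees and Losses (Losses in bit/s/Hz per AP)}
\label{tab}
\centering
\begin{tabular}{l|cccc}
\hline
SNR $h$ (dB) & 0 & 10 & 20 & 30\\
\hline
Guaranteed fraction $1-\Lambda(r)/r$ & 0.791 & 0.868 & 0.922 & 0.947\\
Exact price $\Lambda(r)/\ln2$ & 0.209 & 0.455 & 0.522 & 0.530\\
Hardness bound $H(r)/\ln2$ & 0.047 & 0.087 & 0.095 & 0.096\\
Loss with one WD per AP & 0.95 & 3.04 & 4.54 & 4.87\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
We determined the worst-case cost of serving each WD by one AP per slot, relative to switching APs at a single transmit power. It is $\Lambda(r)$ per unit of AP weight, and a deterministic polynomial-time algorithm attains it to any fixed accuracy. On uniform states, no polynomial-time algorithm reduces this loss by a factor of six unless $\mathrm{P}=\mathrm{NP}$. These results concern the per-slot problem and saturated offloading, and they do not establish an energy--delay trade-off. The best polynomial-time loss against $G^*$, which lies between $H(r)$ and $\Lambda(r)$ on uniform states, remains open.

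\end{document}
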